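# The Approximability of Decomposing Matrices into Large Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix decomposition problem of Borndörfer, Ferreira, and Martin asks to put as many of the $m$ rows of a matrix as possible into $\beta$ blocks of at most $\kappa$ rows, so that rows of different blocks have disjoint supports. We show that for every $\varepsilon>0$ it is NP-hard to distinguish two extreme kinds of sparse matrices. Matrices of the first kind fall into blocks of at most $m^\varepsilon$ rows once $\varepsilon m$ rows are removed. In matrices of the second kind, any two disjoint sets of $\varepsilon m$ rows share a column. Consequently, for fixed $\beta\ge2$ and $\kappa=\lceil m/\beta\rceil$, the best approximation ratio in polynomial time is exactly $\beta$, unless P = NP. This ratio is attained by filling a single block. The proof is a gap amplification. It starts from the constant-factor hardness of uniform sparsest cut, a result of a 2026 preprint by OpenAI, which we use in a formulation of Bonnet.

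**Keywords.** bordered block diagonal form, vertex separator, hardness of approximation, concentration of measure

**Mathematics Subject Classification (MSC 2020).** 68Q17, 90C27, 65F50

## 1 Introduction

An instance of the *matrix decomposition problem* consists of a matrix $A$ with $m$ rows, a number $\beta$, and a capacity $\kappa\le m$. A *decomposition* is a family of $\beta$ disjoint, possibly empty sets of at most $\kappa$ rows, the *blocks*, such that no column has nonzeros in two different blocks. The remaining rows form the *border*. We write $\operatorname{opt}(A,\beta,\kappa)$ for the largest number of rows that a decomposition assigns to blocks.

Borndörfer, Ferreira, and Martin [1998] introduced the problem to find out whether the matrices of linear and integer programs have hidden bordered block diagonal form, and whether fast heuristics can uncover it. Their main experiments use two or four blocks of capacity about $m/\beta$. The same task is the first step of automatic Dantzig–Wolfe reformulation, see Bergner et al. [2015].

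One heuristic does not even read the matrix: put any $\kappa$ rows into the first block and all others into the border. It assigns at least a $1/\beta$ fraction of the optimum. We show that for fixed $\beta$ and $\kappa=\lceil m/\beta\rceil$ no polynomial algorithm has a better constant guarantee, unless P = NP. The reason is that an almost perfect block structure can be hidden completely. Even if 99% of the rows of a sparse matrix lie in independent blocks of size $m^{0.01}$, it is NP-hard to find two disjoint sets, each with 1% of the rows, that share no column.

Our only complexity-theoretic input is Theorem 3.1 on uniform sparsest cut. It comes from recent preprints, and we do not reprove it. All hardness statements in this paper rest on it.

Section 2 translates the problem into graph language, states the main theorem, and compares it with earlier work. Section 3 proves a version with blocks of small linear size, by means of a concentration inequality for product spaces. Section 4 reduces the block size to $m^\varepsilon$. Section 5 derives the approximation thresholds.

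## 2 Graph Formulation and Related Problems

Let $G$ be a graph with vertex set $X$. We write $x\simeq y$ if $x$ and $y$ are equal or adjacent. A subset of $X$ is *$\delta$-dense* if it has at least $\delta|X|$ elements. We call $G$

- *$(\varepsilon,\kappa)$-separable* if deleting at most $\varepsilon|X|$ vertices leaves only components with at most $\kappa$ vertices;
- a *$\delta$-disperser* if for any two $\delta$-dense sets $B,B'$ there are $x\in B$ and $y\in B'$ with $x\simeq y$.

The vertex-edge incidence matrix of $G$ has $G$ as its row intersection graph. It has two nonzeros per column, and the number of nonzeros in a row is the degree of the vertex. So the following statement about graphs is also a statement about sparse 0/1 matrices.

**2.1 Theorem (Main Theorem)** *For every $\varepsilon>0$ there are a constant $\Delta$ and a deterministic polynomial algorithm that maps a 3-SAT formula to a graph with maximum degree at most $\Delta$ and the following properties, where $m$ is its number of vertices.*

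*(a) If the formula is satisfiable, the graph is $(\varepsilon,m^\varepsilon)$-separable.*

*(b) If the formula is unsatisfiable, the graph is an $\varepsilon$-disperser.*

*Moreover, $m$ can be made larger than any prescribed constant.*

Three lines of earlier work are related.

The first concerns *small capacities*. For $\kappa=1$ and $\beta=m$ the problem is set packing, which is how Borndörfer, Ferreira, and Martin prove NP-hardness. This says nothing about a fixed number of large blocks. For unrestricted $\beta$, Lee [2019] approximates the smallest border within $O(\log\kappa)$ in time exponential in $\kappa$.

The second concerns *balanced cuts*. OpenAI [2026a] shows that uniform sparsest cut is NP-hard to approximate within any constant. Bonnet [2026] deduces the same for minimum bisection and treewidth, using Cartesian powers of graphs. These results compare a small cut with one that is larger by a constant factor. Both may be negligible compared with the size of the graph, so such a gap does not by itself give a substantial gap in the number of assigned rows.

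The third line is the closest. Bansal and Khot [2009] obtain a bipartite form of our gap, with a constant number of parts, from a version of the Unique Games Conjecture with an additional expansion requirement. Manurangsi [2018] obtains it for two parts from the Small Set Expansion Hypothesis. Both assumptions go beyond the plain Unique Games Conjecture, for which OpenAI [2026b] has released a proof. Theorem 2.1 needs neither assumption, and its parts have size $m^\varepsilon$ instead of linear size.

We use two standard facts about dispersers. In the *strong product* of graphs, two tuples satisfy $\simeq$ if they do so in every coordinate.

**2.2 Lemma (Dispersers)** *(i) For every $\delta>0$ there is a constant $D$ such that a $\delta$-disperser of maximum degree at most $D$ on any given number $N$ of vertices can be constructed in time polynomial in $N$.*

*(ii) The strong product of a $\delta_1$-disperser and a $\delta_2$-disperser is a $(\delta_1+\delta_2)$-disperser.*

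**Proof.** (i) For even $D$ and all large $N$, Alon [2021] constructs $D$-regular graphs whose nontrivial eigenvalues have absolute value at most $3\sqrt D$. If $3/\sqrt D<\delta$, they are $\delta$-dispersers by the expander mixing lemma. For the finitely many remaining $N$, take complete graphs and enlarge the degree bound.

(ii) If $B\subseteq X_1\times X_2$ is $(\delta_1+\delta_2)$-dense, then the points of $X_1$ over which $B$ has a $\delta_2$-dense fiber form a $\delta_1$-dense set. Given two such sets, apply the disperser property first in $X_1$ and then to the two fibers. □

## 3 Blocks of Linear Size

We start from the theorem of OpenAI [2026a], in the form given by Bonnet [2026, Lemma 3].

**3.1 Theorem (Uniform Sparsest Cut)** *For every integer $h\ge1$ there are an integer $W$ and a deterministic polynomial algorithm that maps a 3-SAT formula to a graph on a vertex set $V$, $|V|=n\ge2$, with nonnegative rational edge weights $w_e$ of total at most $W$, such that the following holds.*

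*(a) If the formula is satisfiable, some cut of weight at most $1$ has at least $n/40000$ vertices on each side.*

*(b) If it is unsatisfiable, the cut defined by any $S\subseteq V$ has weight at least $h\,|S|(n-|S|)/n^2$.*

The plan is to take $K$ independent random edges and to allow two kinds of moves. Each coordinate may move along its edge, and a few coordinates may jump anywhere. In case (a), the number of coordinates on one side of the sparse cut fluctuates by about $\sqrt K$, while the moves change it much less. In case (b), the moves connect any two dense sets. A thresholded sum that tolerates a few arbitrary changes also appears in the vertex cover reduction of OpenAI [2026c].

### 3.1 A Concentration Inequality

We first remove the weights. Put

$$\tau:=\frac1{2h(W+1)}.$$

Replace each edge $e$ by $\lceil n^2w_e\rceil$ pairs of opposite arcs, and add $n/\tau$ loops at every vertex. Let $E$ be the resulting set of arcs. Reversal is an involution of $E$ that fixes the loops. Below, $u$ and $v$ denote the tail and the head of a uniformly random arc. They have the same distribution.

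**3.2 Lemma (Random Arcs)** *(a) If the formula is satisfiable, there is a set $S\subseteq V$ such that*

$$\frac1{80000}\le\Pr[u\in S]\le1-\frac1{80000},$$

*and a random arc has exactly one end in $S$ with probability at most $4\tau$.*

*(b) If it is unsatisfiable, every $g:V\to[0,1]$ satisfies*

$$\operatorname{Var}g(u)\le\frac{\mathbb E|g(u)-g(v)|}{h\tau}+\frac1h.\tag{1}$$

**Proof.** There are $n^2/\tau$ loops and at most $2(W+1)n^2=n^2/(h\tau)$ other arcs. Hence $n^2/\tau\le|E|\le2n^2/\tau$. A random arc is a loop with probability at least $\max\{1/2,\,1-1/h\}$, and a random loop sits at a uniform vertex.

(a) Let $S$ be one side of the cut in Theorem 3.1 (a). The loops give the bounds on $\Pr[u\in S]$. At most $2(n^2+n^2/4)\le4n^2$ arcs cross the cut.

(b) A set of density $s$ is crossed by at least $2n^2h\,s(1-s)$ arcs, hence by a random arc with probability at least $h\tau\,s(1-s)$. Let $s_t$ be the density of $\{g>t\}$, and let $y,y'$ be independent uniform vertices. Then

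$$\frac{\mathbb E|g(u)-g(v)|}{h\tau}\ge\int_0^1s_t(1-s_t)\,dt=\tfrac12\mathbb E|g(y)-g(y')|\ge\operatorname{Var}g(y).$$

Distinguishing loops from other arcs, we obtain

$$\operatorname{Var}g(u)\le\mathbb E\big(g(u)-\mathbb Eg(y)\big)^2\le\operatorname{Var}g(y)+1/h.\qquad\square$$

For $a\in E^K$ and $y\in V^K$, let $d(a,y)$ be the number of indices $i$ such that $y_i$ is not an end of the arc $a_i$. Let $u(a)\in V^K$ be the tuple of tails of $a$. Put $\lambda:=h\tau/6\le1$, and for $\varphi:V^K\to\mathbb R$ define

$$Q\varphi(a):=\min_{y\in V^K}\big(\varphi(y)+\lambda\,d(a,y)\big).$$

The next statement is an infimum convolution inequality in the sense of Maurey [1991], and its induction step is his. The point is the case $K=1$, where the gain from choosing the better end of an arc pays for most of the variance.

**3.3 Theorem (Product Inequality)** *Suppose that (1) holds for all $g:V\to[0,1]$. Then for all $K\ge1$, all $\varphi:V^K\to\mathbb R$, and uniform $a\in E^K$,*

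$$\mathbb E\,e^{Q\varphi(a)}\cdot\mathbb E\,e^{-\varphi(u(a))}\le e^{K\lambda\tau/2}.\tag{2}$$

**Proof.** Let $K=1$. Adding a constant to $\varphi$ does not change the left-hand side, so assume $\min\varphi=0$. Put $g:=\min\{\varphi/\lambda,1\}$ and $M:=\min\{g(u),g(v)\}$. Then $Q\varphi(a)=\lambda M$ and $\varphi\ge\lambda g$.

Write $\bar g:=\mathbb Eg(u)$, $\sigma^2:=\operatorname{Var}g(u)$, and $\Gamma:=\mathbb E|g(u)-g(v)|$. Since $u$ and $v$ have the same distribution,

$$\mathbb EM=\bar g-\Gamma/2\qquad\text{and}\qquad\mathbb E(M-\bar g)^2\le2\sigma^2.$$

The bound $e^t\le1+t+t^2$ for $|t|\le1$ yields

$$\mathbb E\,e^{\lambda(M-\bar g)}\le e^{-\lambda\Gamma/2+2\lambda^2\sigma^2}\qquad\text{and}\qquad\mathbb E\,e^{-\lambda(g(u)-\bar g)}\le e^{\lambda^2\sigma^2}.$$

By (1) and the choice of $\lambda$ we have $3\lambda^2\sigma^2\le\lambda\Gamma/2+\lambda\tau/2$. Multiplying the two bounds gives (2).

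Now let $K>1$ and write $a=(a',a_K)$. For $y\in V$, let $\varphi_y$ be the function on $V^{K-1}$ obtained by fixing the last argument of $\varphi$ to $y$, and put

$$\psi(y):=\ln\mathbb E_{a'}\,e^{Q\varphi_y(a')}.$$

For every $y$ we have $Q\varphi(a)\le Q\varphi_y(a')+\lambda\,d(a_K,y)$. Therefore

$$\mathbb E_{a'}\,e^{Q\varphi(a',a_K)}\le e^{Q\psi(a_K)}.$$

The induction hypothesis gives

$$\mathbb E_{a'}\,e^{-\varphi_y(u(a'))}\le e^{(K-1)\lambda\tau/2}\,e^{-\psi(y)}.$$

Average both inequalities over $a_K$, with $y=u(a_K)$ in the second. Multiply them and apply the case $K=1$ to $\psi$. □

From now on fix

$$K:=\frac1{h\tau^2}=4h(W+1)^2,\qquad\text{so that}\qquad K\tau=\frac1{h\tau}=\sqrt{K/h}\ge1.$$

**3.4 Corollary (Dense Sets Are Close)** *Let the formula be unsatisfiable, let $0<\delta\le1/3$, and put $r:=13\sqrt{K/h}\,\ln(1/\delta)$. For any two $\delta$-dense sets $B,B'\subseteq E^K$ there are $a\in B$ and $b\in B'$ with $d(a,u(b))\le r$.*

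**Proof.** Let $\varphi$ be $0$ on $u(B')$ and $\lambda K$ elsewhere. Then $Q\varphi(a)=\lambda\min_{b\in B'}d(a,u(b))$. Let $d_0$ be the minimum of $d(a,u(b))$ over $B\times B'$. The left-hand side of (2) is at least $\delta e^{\lambda d_0}\cdot\delta$. Hence

$$d_0\le\frac{K\tau}2+\frac{12\ln(1/\delta)}{h\tau}\le r.\qquad\square$$

Ordinary concentration in product spaces gives a distance of order $\sqrt K$. The factor $1/\sqrt h$ is what separates the two cases.

### 3.2 The First Reduction

**3.5 Theorem (Linear Blocks)** *For every $\delta>0$ there is a deterministic polynomial algorithm that maps a 3-SAT formula to a graph $G$ on a vertex set $X$, with maximum degree bounded in terms of $\delta$, such that $G$ is $(\delta,\delta|X|)$-separable if the formula is satisfiable, and a $\delta$-disperser otherwise.*

**Proof.** We may assume that $\delta\le1/3$ is rational. It suffices to obtain a $2\delta$-disperser in the second case, since $\delta$ can then be halved. The constant $h$ is chosen below in terms of $\delta$, and $r$ is as in Corollary 3.4.

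*Construction.* Put $X:=E^K$. For $I\subseteq\{1,\dots,K\}$, let $a^I$ arise from $a\in X$ by reversing the arcs with index in $I$. The map $a\mapsto a^I$ is a bijection of $X$.

For $R\subseteq\{1,\dots,K\}$ with $|R|\le r$, partition $X$ into *$R$-classes*: two tuples are in the same class if their tails agree outside $R$. On every $R$-class place a $\zeta$-disperser from Lemma 2.2 (i), where $\zeta:=\delta/4^K$.

Join distinct $a,b\in X$ in $G$ if, for some $I$ and $R$, the tuples $a^I$ and $b$ are equal or adjacent in the disperser of an $R$-class, or if this holds with $a$ and $b$ exchanged. The degree is at most $2\cdot4^K(D+1)$. As $K$ is a constant, the construction is polynomial.

*Unsatisfiable case.* Let $B,B'$ be $2\delta$-dense. Remove from $B$ every $a$ such that, for some $I$ and $R$, the set $B^I$ has density less than $\zeta$ in the $R$-class of $a^I$. Remove from $B'$ every $b$ such that, for some $R$, the original set $B'$ has density less than $\zeta$ in the $R$-class of $b$. Each choice of $I$ and $R$ removes at most $\zeta|X|$ tuples from either set, so both remainders are $\delta$-dense.

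Corollary 3.4 gives $a$ and $b$ in the remainders with $d(a,u(b))\le r$. Thus $a^I$ and $b$ lie in a common $R$-class for suitable $I$ and $R$. The original sets $B^I$ and $B'$ are both $\zeta$-dense in this class. Its disperser therefore provides $a'\in B$ and $b'\in B'$ with $a'\simeq b'$ in $G$.

*Satisfiable case.* Take $S$ from Lemma 3.2 (a). Let $Z(a)$ count the tails of $a$ in $S$, and let $c(a)$ count the arcs of $a$ with exactly one end in $S$. Since $\mathbb E\,c(a)\le4K\tau$, at most a $\delta/2$ fraction of the tuples have $c(a)>8K\tau/\delta$. Delete them.

For an edge $ab$ of $G$ we have $d(a,u(b))\le r$, possibly after exchanging $a$ and $b$. If neither end was deleted, then

$$|Z(a)-Z(b)|\le r+c(a)\le\ell:=\lceil r+8K\tau/\delta\rceil.$$

Cut the integers into consecutive intervals of $\ell$ numbers, and color the intervals cyclically with $P:=\lceil2/\delta\rceil$ colors. Some color is taken by $Z(a)$ for at most a $\delta/2$ fraction of the tuples. Delete these as well. No remaining edge jumps over a deleted interval, so $Z$ takes at most $P\ell$ values on each remaining component.

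The variable $Z$ is binomial, with success probability bounded away from $0$ and $1$ by an absolute constant. Each of its values thus has probability at most $C_0/\sqrt K$, with $C_0$ absolute. Since $P\ell\le C_1(\delta)\sqrt{K/h}$, every component has density at most $C_0C_1(\delta)/\sqrt h$. Choose $h$ so large that this is at most $\delta$. □

## 4 Blocks of Sublinear Size

We now use the graph of Theorem 3.5 to select one of several positions. Most positions carry a symbol, and the selected symbol names the block. Adjacent rows may permute their positions and may differ at the few positions without a symbol. Erasing a few coordinates in this way is reminiscent of the test of Bansal and Khot [2009].

Two tools are needed. We need symbols that each occur in few rows, and an argument for case (b) that does not depend on the number of symbols.

### 4.1 Set Systems and Thick Families

The symbols come from a high-dimensional expander. Let $\mathcal Z$ be a family of $d$-element sets. Its *down-up walk* removes a random element from the current set and moves to a uniformly random member of $\mathcal Z$ containing the rest. This walk is reversible with respect to the uniform distribution.

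**4.1 Theorem (Expanding Set Systems)** *For every $d\ge3$ there is a constant $C$ with the following property. Given $N\ge2$, one can construct in time polynomial in $N$ a family $\mathcal Z$ of at least $N$ sets of size $d$ such that every element lies in at most $C$ sets and the down-up walk has spectral gap at least $1/(2d)$.*

This combines two published results. Kaufman and Oppenheim [2018] construct bounded-degree complexes of any fixed dimension whose links have second eigenvalue at most any prescribed $\gamma>0$. Their sizes grow geometrically. By Alev and Lau [2020], the down-up walk on the top faces of such a complex has gap at least $(1-\gamma)^{d-1}/d$. Take $\gamma=1/(2d)$.

We will twice use the following consequence of the identity $\operatorname{Var}f=\frac12\mathbb E(f-f')^2$, where $f'$ is an independent copy of $f$. For $L>0$,

$$\Pr[f=0]\ge\delta\ \text{ and }\ \Pr[f\ge L]\ge\delta\quad\Longrightarrow\quad L\le\sqrt{\operatorname{Var}f}\,/\delta.\tag{3}$$

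**4.2 Corollary (Nearby Sets)** *Let $\delta,\eta\in(0,1)$ and $d\ge\max\{3,(\delta\eta)^{-2}\}$. Join distinct $z,z'\in\mathcal Z$ if $|z\setminus z'|\le\eta d$. The resulting graph is a $\delta$-disperser of degree at most $dC$.*

**Proof.** Neighbors share an element, which bounds the degree. For a $\delta$-dense set $B$, put $f(z):=\min_{z'\in B}|z\setminus z'|$. One step of the walk changes $f$ by at most $1$, so the spectral gap gives $\operatorname{Var}f\le d$. By (3), every $\delta$-dense set contains a $z$ with $f(z)\le\sqrt d/\delta\le\eta d$. □

The second tool replaces symbols by real thresholds. It is a form of the monotone rearrangement of Bourgain, Kahn, Kalai, Katznelson, and Linial [1992].

Let $\mu$ be a distribution on a finite set $\Sigma$, let $F\subseteq\Sigma^k$, and let $t\in[0,\infty)^k$. We define recursively when $F$ is *$t$-thick for $\mu$*. For $k=0$ it means $F\neq\emptyset$. For $k\ge1$ it means

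$$\mu\{c\in\Sigma:\ F_c\text{ is }(t_2,\dots,t_k)\text{-thick for }\mu\}>t_1,\tag{4}$$

where $F_c:=\{\sigma:(c,\sigma)\in F\}$. We write $\mathbf 1$ for the all-ones vector.

**4.3 Lemma (Thick Families)** *(i) For $\eta\ge0$, the set of $t\in[0,1]^k$ such that $F$ is $(t+\eta\mathbf 1)$-thick for $\mu$ has volume at least $\mu^k(F)-k\eta$.*

*(ii) Let $\mu,\mu'$ have total variation distance at most $\eta$, and let $t,t'\in[0,1]^k$. Suppose that $F$ is $(t+\eta\mathbf 1)$-thick for $\mu$ and $F'$ is $(\mathbf 1-t')$-thick for $\mu'$. Then there are $\sigma\in F$ and $\sigma'\in F'$ such that $\sigma_j=\sigma'_j$ whenever $t_j=t'_j$.*

**Proof.** (i) Let $T(F)$ be the set of all $t\ge0$ for which $F$ is $t$-thick. It is a finite union of boxes in $[0,1]^k$. Integrating first over $t_1$ in (4) gives

$$\operatorname{vol}T(F)=\sum_c\mu(c)\operatorname{vol}T(F_c).$$

By induction, $\operatorname{vol}T(F)=\mu^k(F)$. The set in the statement is a translate of $T(F)\cap[\eta,\infty)^k$, and this intersection loses volume at most $k\eta$.

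(ii) The case $k=0$ is trivial. Otherwise let $Y$ and $Y'$ be the sets of first symbols that occur in (4) for $F$ and $F'$. Then $\mu(Y)>t_1+\eta$ and $\mu'(Y')>1-t'_1$, so both are nonempty. If $t_1=t'_1$, then $\mu'(Y)+\mu'(Y')>1$, so they intersect. Choose $\sigma_1\in Y$ and $\sigma'_1\in Y'$, equal if $t_1=t'_1$, and apply induction to $F_{\sigma_1}$ and $F'_{\sigma'_1}$. □

### 4.2 The Second Reduction

**Proof of Theorem 2.1.** We may assume that $\varepsilon\le1/2$ is the reciprocal of an integer. Choose $k$ so large that

$$s:=\lceil4\sqrt k/\varepsilon\rceil\le\varepsilon k/2,$$

and put

$$q:=k+s,\qquad\eta:=\frac{\varepsilon}{2k},\qquad\delta:=\frac{\varepsilon}{4q^2},\qquad d:=\lceil(\delta\eta)^{-2}\rceil.$$

Let $G$, with vertex set $X$, be the graph of Theorem 3.5 for this $\delta$. Take $\mathcal Z$ from Theorem 4.1 with

$$N\ge\big(C\,d^k|X|^q\big)^{1/\varepsilon}\tag{5}$$

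and $N$ polynomial in $|X|$. Give $\mathcal Z$ the graph of Corollary 4.2.

*Construction.* The vertices of the new graph, which we call *rows*, are the triples

$$(x,z,\sigma)\qquad\text{with }x\in X^q,\ z\in\mathcal Z,\ \sigma\in z^k.$$

So the positions $1,\dots,k$ carry symbols from $z$, and the last $s$ positions carry none. Two distinct rows $(x,z,\sigma)$ and $(x',z',\sigma')$ are adjacent if $z\simeq z'$ and there is a permutation $\pi$ of $\{1,\dots,q\}$ such that

1. $x_j\simeq x'_{\pi(j)}$ in $G$ for all $j$, and
2. $\sigma_j=\sigma'_{\pi(j)}$ whenever $j\le k$ and $\pi(j)\le k$.

Passing to $\pi^{-1}$ shows that this relation is symmetric. The degree is bounded in terms of $\varepsilon$, because $q$, $d$, and the degrees in $G$ and $\mathcal Z$ are. The number of rows $m=|X|^q|\mathcal Z|d^k$ is polynomial, and enlarging $N$ makes it exceed any given constant.

*Satisfiable case.* Delete at most $\delta|X|$ vertices from $G$ so that all components have density at most $\delta$, and number the components. Call a row *good* if

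- no $x_j$ was deleted,
- the $x_j$ lie in distinct components, and
- the position $j^*$ whose component has the largest number satisfies $j^*\le k$.

Given the first two conditions, $j^*$ is uniform by symmetry. The fraction of rows that are not good is therefore at most

$$q\delta+\binom q2\delta+\frac sq\le\varepsilon.$$

Consider two adjacent good rows. By condition 1, $x_j$ and $x'_{\pi(j)}$ lie in the same component for every $j$. Hence $\pi$ maps the selected position of the first row to that of the second. Both positions are at most $k$, so by condition 2 they carry the same symbol.

The selected symbol $\sigma_{j^*}$ is thus constant on each component of the graph of good rows. It lies in at most $C$ members of $\mathcal Z$. By (5), the component has at most $C\,d^k|X|^q\le N^\varepsilon\le m^\varepsilon$ rows.

*Unsatisfiable case.* By Lemma 2.2 (ii), the strong product on $X^q\times\mathcal Z$ is a $(q+1)\delta$-disperser, and hence an $\varepsilon/4$-disperser.

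Let $B,B'$ be $\varepsilon$-dense sets of rows. For $(x,z)\in X^q\times\mathcal Z$, put

$$F(x,z):=\{\sigma:(x,z,\sigma)\in B\},\qquad F'(x,z):=\{\sigma:(x,z,\sigma)\in B'\}.$$

Let $\mu_z$ be the uniform distribution on $z$. For $t\in[0,1]^k$ define

$$U_t:=\{(x,z):F(x,z)\text{ is }(t+\eta\mathbf 1)\text{-thick for }\mu_z\},$$

$$U'_t:=\{(x,z):F'(x,z)\text{ is }(\mathbf 1-t)\text{-thick for }\mu_z\}.$$

By Lemma 4.3 (i), the density of $U_t$, averaged over $t$, is at least $\varepsilon-k\eta=\varepsilon/2$. The average density of $U'_t$ is at least $\varepsilon$. Consequently the sets

$$T:=\{t:U_t\text{ is }\varepsilon/4\text{-dense}\}\qquad\text{and}\qquad T':=\{t:U'_t\text{ is }\varepsilon/4\text{-dense}\}$$

both have volume at least $\varepsilon/4$. They are finite unions of boxes.

Let $f(t)$ be the least number of coordinates in which $t$ differs from a point of $T$. Changing one coordinate changes $f$ by at most $1$, so the Efron–Stein inequality gives $\operatorname{Var}f\le k$. By (3), there are $t\in T$ and $t'\in T'$ that differ exactly on a set $J$ of at most $4\sqrt k/\varepsilon\le s$ coordinates.

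Let $\pi$ exchange the positions in $J$ with $|J|$ of the last $s$ positions and fix all others. Permuting the coordinates of $X^q$ preserves density. We can therefore apply the disperser property to $U_t$ and the permuted copy of $U'_{t'}$. It gives $(x,z)\in U_t$ and $(x',z')\in U'_{t'}$ with $z\simeq z'$ and $x_j\simeq x'_{\pi(j)}$ for all $j$. This is condition 1.

The total variation distance of $\mu_z$ and $\mu_{z'}$ is $|z\setminus z'|/d\le\eta$. Lemma 4.3 (ii) now gives $\sigma\in F(x,z)$ and $\sigma'\in F'(x',z')$ that agree outside $J$. If $j\le k$ and $\pi(j)\le k$, then $j\notin J$ and $\pi(j)=j$, so condition 2 holds as well. The rows $(x,z,\sigma)\in B$ and $(x',z',\sigma')\in B'$ are therefore equal or adjacent. □

## 5 Approximation Thresholds

Throughout this section, $A$ is the incidence matrix of the graph in Theorem 2.1, $\varepsilon$ is small, and $m$ is large enough that $m^\varepsilon\le\varepsilon m$.

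### 5.1 The Matrix Decomposition Problem

**5.1 Proposition (Gap)** *For all $\beta$ and $\kappa$,*

$$\operatorname{opt}(A,\beta,\kappa)\ge\min\{(1-\varepsilon)m,\ \beta(\kappa-m^\varepsilon)\}\quad\text{in case (a)},$$

$$\operatorname{opt}(A,\beta,\kappa)\le\kappa+3\varepsilon m\quad\text{in case (b)}.$$

**Proof.** In case (a), pack the components into the blocks one at a time. Either all of them fit, or at some point every block holds more than $\kappa-m^\varepsilon$ rows.

In case (b), if some block has at least $\varepsilon m$ rows, then the other blocks together have fewer than $\varepsilon m$. Otherwise, collect blocks until they hold at least $\varepsilon m$ rows or none is left. The collected blocks hold fewer than $2\varepsilon m$ rows, and the others hold fewer than $\varepsilon m$. □

**5.2 Theorem (Threshold)** *(i) Fix $\beta\ge2$ and a rational $\rho\in(0,1)$, and let $\kappa=\lceil\rho m\rceil$. Filling one block approximates the matrix decomposition problem within the factor $\min\{\beta,1/\rho\}$. Approximation within any smaller constant factor is NP-hard.*

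*(ii) Let $\kappa=\kappa(m)$ be computable in polynomial time, with $\kappa=o(m)$ and $\kappa\ge m^\gamma$ for some fixed $\gamma>0$. For $\beta=\lceil m/\kappa\rceil$, approximation within any constant factor is NP-hard.*

*Both hardness statements hold for 0/1 matrices with two nonzeros per column and a bounded number of nonzeros per row. The bound depends on the factor and on the fixed parameters.*

**Proof.** (i) One block holds $\kappa$ rows, and the optimum is at most $\min\{\beta\kappa,m\}\le\kappa\min\{\beta,1/\rho\}$. As first $m\to\infty$ and then $\varepsilon\to0$, the quotient of the bounds in Proposition 5.1 tends to $\min\{1,\beta\rho\}/\rho=\min\{\beta,1/\rho\}$.

(ii) For $\varepsilon<\gamma$ and large $m$, the first bound is $(1-\varepsilon)m$ and the second is at most $4\varepsilon m$. □

Borndörfer, Ferreira, and Martin use $\beta=4$ and $\rho=1/4$ for linear programming bases, and $\beta=2$ and $\rho=0.525$ for mixed integer programs. The thresholds for these settings are $4$ and $40/21$.

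### 5.2 Equipartition, Bicliques, and Scheduling

The *matrix equipartition problem* of Nicoloso and Nobili [1992] asks for two blocks of equal and maximum size. For the other two problems below, the conclusions were known under the additional assumptions of Manurangsi [2018] and of Bansal and Khot [2009], respectively. The short reductions are standard.

**5.3 Corollary (Related Problems)** *(i) The matrix equipartition problem is NP-hard to approximate within any constant factor.*

*(ii) For every sufficiently small $\varepsilon>0$ it is NP-hard to distinguish bipartite graphs with $m$ vertices per side that contain a $K_{t,t}$ with $t\ge(1/2-\varepsilon)m$ from those that contain none with $t\ge\varepsilon m$.*

*(iii) The scheduling problem $1|\mathrm{prec}|\sum w_jC_j$ is NP-hard to approximate within any constant factor below $2$.*

**Proof.** (i) In case (a), distribute the components greedily over two blocks so that the sizes differ by at most $m^\varepsilon$, and trim the larger block. Both then have at least $(1/2-\varepsilon)m$ rows. In case (b), two blocks of equal size have fewer than $\varepsilon m$ rows each.

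(ii) Take two copies of the vertex set, and join $x$ on the left to $y$ on the right unless $x\simeq y$. In case (a), the blocks from (i) form the required biclique. In case (b), the disperser property excludes a large one.

(iii) For every vertex $x$ create a job $x^-$ of length $1$ and weight $0$, and a job $x^+$ of length $0$ and weight $1$. Let $x^-$ precede $y^+$ whenever $x\simeq y$.

In case (a), first schedule the minus jobs of the deleted vertices. Then treat the components in turn, with minus jobs before plus jobs. Finish with the remaining plus jobs. The $i$-th plus job of an undeleted vertex is complete by time $\varepsilon m+(i-1)+m^\varepsilon$, so the total cost is at most $(1/2+3\varepsilon)m^2$.

In case (b), consider any schedule. Its last $\lceil\varepsilon m\rceil$ minus jobs finish no earlier than $(1-\varepsilon)m$. Fewer than $\varepsilon m$ plus jobs have no predecessor among them. So the cost is at least $(1-\varepsilon)^2m^2$. The quotient of the two bounds tends to $2$ as $\varepsilon\to0$. □

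The factor $2$ in (iii) is attained by Hall, Schulz, Shmoys, and Wein [1997].

## Summary and Conclusions

Starting from the hardness of uniform sparsest cut, we have determined the approximability of the matrix decomposition problem for every fixed number of blocks of linear capacity. Unless P = NP, filling one block is optimal in the worst case, even for sparse matrices. Better guarantees for decomposition heuristics must therefore use further properties of the input.

Two questions remain open. Our bound on the number of nonzeros per row is very large, and we do not know how the threshold depends on it. We also do not know whether the block size $m^\varepsilon$ in Theorem 2.1 (a) can be replaced by a constant depending on $\varepsilon$ while keeping the disperser property in (b).
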